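# On the inertia of the correction in functions of Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a(z)$ be a nonconstant rational function, real and finite for $|z|=1$, with $d$ poles in the unit disk. An example is the symbol of a Hermitian banded Toeplitz matrix of half-bandwidth $d$. Given a real continuous function $f$ on the spectrum of the semi-infinite Toeplitz matrix $T(a)$, write $f(T(a))=T(f(a))+E_f$. We prove that the number of eigenvalues of $E_f$ of a given sign is at least the number obtained for the tridiagonal Toeplitz matrix with the same spectrum, and at most $d$ times that number. Both bounds are attained. In particular, for each single symbol of this kind, $E_f$ is semidefinite if and only if $f$ is operator convex or operator concave, and $E_f$ has finite rank if and only if $f$ is rational. In the latter case we determine its rank and inertia exactly. Similar results hold for large finite matrices. The lower bound extends to generic real symbols with $\sum|ia_i|<\infty$ when $f$ is Hölder continuous, but it fails for some analytic symbols.

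## 1. Introduction

A function of a Toeplitz matrix is seldom Toeplitz, but it is usually close to being so. Let $T(a)=(a_{j-i})_{i,j\ge1}$ be the matrix with symbol $a(z)=\sum_{i\in\mathbb Z}a_iz^i$. Bini, Massei and Meini [5] studied analytic functions of CQT matrices, that is, of matrices $T(a)+E$ with $\sum|ia_i|<\infty$ and $\sum|e_{i,j}|<\infty$. They gave conditions under which
$$f(T(a))=T(f(a))+E_f$$
is again a CQT matrix, and they bounded the norm of the correction $E_f$. Their algorithms, like those of [6], store $E_f$ as a product of two thin matrices. If $a$ is real, the decomposition makes sense for every continuous $f$, and $E_f$ is compact [4].

Later work on corrections of this kind has mainly concerned their approximation by matrices of low rank, see [1], [8]. Upper bounds for the rank of an update of a rational matrix function go back to [2].

Here we ask about the sign of the correction. *If $a$ and $f$ are real, how many positive and how many negative eigenvalues does $E_f$ have?*

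Two classical facts bear on this question. The first is the theorem of Davis [10]. A function $f$ is operator convex if and only if $f(PLP)\le Pf(L)P$ on the range of $P$, for *all* Hermitian $L$ with spectrum in the domain of $f$ and *all* orthogonal projections $P$. Thus $E_f\le0$ for operator convex $f$, but the theorem gives no converse for one given matrix.

The second concerns the tridiagonal symbol with range $[\alpha,\beta]$. Set
$$a^\circ(z)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4(z+z^{-1}),\qquad f(a^\circ(z))=\sum_{i\in\mathbb Z}\hat f_iz^i,\qquad K_f=(\hat f_{i+j})_{i,j\ge1}.$$
The sine transform shows that the correction for $a^\circ$ is $-K_f$. This is a Hankel matrix, so its rank and inertia are governed by the theorems of Kronecker and Hamburger and by the theory of Krein and Langer [15]. For a wider band the correction is in general not Hankel.

We show that $K_f$ nevertheless controls the correction for every nonconstant real rational symbol. Let $n_+$ and $n_-$ count positive and negative eigenvalues, and let $d$ be the number of poles of $a$ in the unit disk. Our main result, Theorem 4.5, states that
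$$n_\pm(K_f)\le n_\mp(E_f)\le d\,n_\pm(K_f)\tag{1.1}$$
for every real continuous $f$. Hence any one nondiagonal Hermitian banded Toeplitz matrix is a complete test for operator convexity on its spectrum. Moreover, its correction has finite rank only if $f$ is rational. The case of rank zero follows from the Brown–Halmos theorem on commuting Toeplitz operators [7]. Apart from this, and from cases which reduce to the tridiagonal one, we know of no earlier converse of this kind.

The main difficulty is the lower bound, where an analytic continuation of $f$ must be extracted from the sign of one matrix. We borrow two ideas. One is the extension of a symmetric operator, as in Korányi's proof of Löwner's theorem [14]. The other is the use of a definitizing polynomial [13], [15]. What is specific to the Toeplitz case is an explicit formula, obtained from the Wiener–Hopf factorization, which forces the continuations coming from different roots of $a(z)=\lambda$ to agree.

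Section 2 collects definitions and basic identities. Section 3 proves the upper bound and computes the rank for rational $f$. Section 4 proves the lower bound. Section 5 treats finite matrices, the sharpness of (1.1), and nonrational symbols. Section 6 contains some concluding remarks.

## 2. Definitions and preliminaries

We denote by $\mathbb T$ the unit circle and by $\mathbb D$ the open unit disk. We identify $\ell^2$ with the Hardy space $H^2$, and let $P$ be the orthogonal projection of $L^2(\mathbb T)$ onto $H^2$. Transposition affects neither rank nor inertia, so we may take $T(g)x=P(gx)$. It is convenient to work with
$$D_f=-E_f=T(f(a))-f(T(a)).$$
This is defined also for complex $f$, and $D_f^*=D_{\bar f}$. The letters $c$ and $C$ denote positive constants.

### 2.1. Corrections associated with a rational symbol

Except in Section 5.3, $a$ is a nonconstant rational function, real and finite on $\mathbb T$, and $\mathcal I=a(\mathbb T)=[\alpha,\beta]$. Let $b$ be the monic polynomial whose zeros are the poles of $a$ in $\mathbb D$, with multiplicity, and let $d=\deg b$. In the banded case $b=z^d$.

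Since $a(1/\bar z)=\overline{a(z)}$, the function $a$ has degree $2d$. If $b^*(z)=z^d\,\overline{b(1/\bar z)}$, then $abb^*$ is a polynomial of degree at most $2d$. The function $ab$ is holomorphic on $\overline{\mathbb D}$ and has no zero in common with $b$. Therefore
$$|b(\xi)|\ge c\,(1+|a(\xi)|)^{-1},\qquad \xi\in\mathbb D.\tag{2.1}$$
The Hankel operator $Hx=(I-P)(ax)$ has kernel $bH^2$.

**Lemma 2.1.** *Let $x\in b^kH^2$ and $y\in b^lH^2$, and let $p,s$ be polynomials with $\deg p\le k$ and $\deg s\le l$. Then*
$$D_f(p(a)x)=D_{fp}\,x,\qquad \langle D_f\,p(a)x,\,s(a)y\rangle=\langle D_{fp\bar s}\,x,y\rangle .$$
*Moreover, $\langle D_{t^j}x,y\rangle$ vanishes for $j\le k+l+1$ and equals $\langle Ha^kx,Ha^ly\rangle$ for $j=k+l+2$.*

*Proof.* Multiplication by $a$ maps $b^jH^2$ into $b^{j-1}H^2$, so $p(T(a))x=p(a)x$. This gives the first identity, and the second follows by taking adjoints. The last claim follows from $D_1=D_t=0$ and $D_{t^2}=H^*H$. ∎

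For $\lambda\notin\mathcal I$, the function $\lambda-a$ has winding number zero, hence $d$ zeros in $\mathbb D$. Let $\pi_\lambda$ be the monic polynomial with these zeros. We have the Wiener–Hopf factorization
$$\lambda-a=\frac{\pi_\lambda}{b}\,\omega_\lambda ,$$
where $\omega_\lambda$ has neither zeros nor poles in $\overline{\mathbb D}$. The polynomials $\pi_\lambda$ are coprime to $b$ and to each other, and $(a-\lambda)bH^2=\pi_\lambda H^2$. We write $D_\lambda$ for $D_f$ with $f(t)=(\lambda-t)^{-1}$, and set $Y_\lambda=H(\lambda I-T(a))^{-1}$.

**Lemma 2.2.** *For $\lambda\notin\mathcal I$ we have $\ker D_\lambda=\pi_\lambda H^2$ and*
$$\langle D_\lambda x,y\rangle=\langle(\lambda-a)^{-1}Y_\lambda x,\,Y_{\bar\lambda}y\rangle .\tag{2.2}$$

*Proof.* With $x'=(\lambda I-T(a))^{-1}x$ we have
$$x=(\lambda-a)x'+Y_\lambda x,\tag{2.3}$$
so $D_\lambda x=P((\lambda-a)^{-1}Y_\lambda x)$. Decompose $y$ in the same way at $\bar\lambda$. Since $Y_\lambda x\perp H^2$, we get (2.2).

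If $w=Y_\lambda x\ne0$, choose $y$ with $Y_{\bar\lambda}y=w$. Then (2.2) equals $\int_{\mathbb T}|w|^2/(\lambda-a)\neq0$. Hence $\ker D_\lambda=\ker Y_\lambda=(\lambda-a)bH^2$. ∎

Now fix an integer $k\ge0$ and put $q=b^{k+1}$. If $\xi\in\mathbb C$ is not a pole of $a$, define
$$x_\xi(z)=q(z)\,\frac{a(z)-a(\xi)}{z-\xi}=\sum_{j=0}^{2d-1}c_j(\xi)\,e_j(z),\qquad e_j=\frac{z^jb^k}{b^*}.\tag{2.4}$$
Each $c_j$ is a polynomial divided by $bb^*$. Thus all the vectors $x_\xi$ lie in the finite dimensional space $\mathcal V=\operatorname{span}\{e_j\}\subset b^kH^2$. By (2.1), $\|x_\xi\|\le C(1+|a(\xi)|)$ for $\xi\in\mathbb D$.

**Lemma 2.3.** *Let $\lambda\notin\mathcal I$, and let $\xi,\eta\in\mathbb D$ satisfy $a(\xi)=\lambda$ and $a(\eta)=\bar\lambda$. Then*
$$(D_\lambda x_\xi)(z)=q(\xi)\,\frac{\omega_\lambda(z)-\omega_\lambda(\xi)}{(z-\xi)\,\omega_\lambda(z)},\tag{2.5}$$
$$\langle D_\lambda x_\xi,x_\eta\rangle=\frac{q(\xi)\,\overline{q(\eta)}\,\omega_\lambda(\xi)}{1-\xi\bar\eta}\cdot\frac{\pi_\lambda}{b}(1/\bar\eta)\ne0 .\tag{2.6}$$
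*The modulus of (2.6) is at least $c\,(1+|\lambda|)^{-2k-2}\delta^{d+1}$, where $\delta=\min(1,|\operatorname{Im}\lambda|)$.*

*Proof.* We omit the index $\lambda$. For $g\in H^2$ we have $P(g/(z-\xi))=(g-g(\xi))/(z-\xi)$. Since $(\lambda I-T(a))^{-1}=T(1/\omega)T(b/\pi)$, it follows that
$$T\big((\lambda-a)^{-1}\big)x_\xi=-\frac{q-q(\xi)}{z-\xi},\qquad (\lambda I-T(a))^{-1}x_\xi=-\frac{q\omega-q(\xi)\omega(\xi)}{(z-\xi)\,\omega}.$$
Subtracting gives (2.5).

Put $\tilde q(z)=\overline{q(1/\bar z)}$. On $\mathbb T$ we have $\overline{x_\eta}=\tilde q\,(a-\lambda)\,z/(1-\bar\eta z)$. Therefore the left side of (2.6) is the mean over $\mathbb T$ of $q(\xi)W(z)/(1-\bar\eta z)$, where
$$W(z)=\frac{z\,\tilde q(z)}{z-\xi}\Big(\omega(\xi)\frac{\pi(z)}{b(z)}-(\lambda-a(z))\Big).$$
The function $W$ is holomorphic for $|z|\ge1$, including at infinity, so this mean is $q(\xi)W(1/\bar\eta)$. Since $a(1/\bar\eta)=\lambda$, we obtain (2.6).

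The symbol is Lipschitz near $\mathbb T$, so the zeros of $\pi$ have distance at least $c\delta$ from $\mathbb T$. On $\mathbb T$ we thus have $|\pi/b|\ge c\delta^d$ and $|\omega|=|\lambda-a||b|/|\pi|\ge c\delta$. By the minimum principle, the first bound holds outside $\mathbb T$ and the second holds inside. Together with (2.1), this gives the estimate. ∎

### 2.2. The index of a function

An increasing affine change of $a$, compensated in $f$, leaves $D_f$ and $K_f$ unchanged. Unless otherwise stated, we therefore assume $\mathcal I=[-1,1]$.

**Definition 2.4.** For $k\ge0$, let $\mathcal C_k$ be the set of real continuous functions $F$ on $[-1,1]$ of the form
$$F(t)=s(t)+\int_{[-1,1]}\frac{t^{2k+2}}{1-\tau t}\,d\nu(\tau),\qquad -1<t<1,\tag{2.7}$$
where $s$ is a polynomial of degree at most $2k+1$ and $\nu$ is a finite positive measure. The *index* $\kappa(f)$ of a real continuous function $f$ is the least $k$ such that $|p|^2f\in\mathcal C_k$ for some polynomial $p\ne0$ of degree at most $k$. If there is no such $k$, we set $\kappa(f)=\infty$.

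The class $\mathcal C_0$ consists exactly of the continuous operator convex functions on $[-1,1]$ [3, Section V.4]. Functions of the form (2.7) are the operator $(2k+2)$-tone functions of Franz, Hiai and Ricard [11].

To recognize these functions we use a standard fact [12, Section 3.1]. Let $G$ be holomorphic off $[-1,1]$, with $G(\infty)=0$ and $G(\bar w)=\overline{G(w)}$. Suppose $|G(w)|\le C|\operatorname{Im}w|^{-M}$ near $[-1,1]$. Then $u=-\pi^{-1}\operatorname{Im}G(\tau+i0)$ exists as a distribution supported in $[-1,1]$, and $G(w)=\langle u,(w-\tau)^{-1}\rangle$. The next lemma allows us to check the sign of $u$ at isolated points.

**Lemma 2.5.** *Let $u$ be a distribution with compact support which is nonnegative in a punctured neighborhood of $0$, and let $G(w)=\langle u,(w-\tau)^{-1}\rangle$. Assume one of the following.*

1. *$wG(w)\to\gamma\ge0$ as $w\to0$ along the imaginary axis.*
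2. *$\operatorname{supp}u\subset[0,\infty)$, and $wG(w)\to\gamma\ge0$ as $w\to0$ along the negative axis.*

*Then $u$ is nonnegative in a full neighborhood of $0$.*

*Proof.* Let $N$ exceed the order of $u$. In the two cases put, respectively,
$$\psi(\tau)=1-\prod_{j=1}^N\frac{\tau^2}{\tau^2+j^2},\qquad \psi(\tau)=1-\prod_{j=1}^N\frac{\tau}{\tau+j},$$
and let $\psi_\epsilon(\tau)=\psi(\tau/\epsilon)$. Partial fractions give $\langle u,\psi_\epsilon\rangle\to\gamma\psi(0)=\gamma$ as $\epsilon\to0$.

Let $\chi\ge0$ be a cutoff function with small support, equal to $1$ near $0$. Since $\langle u,(1-\chi)\psi_\epsilon\rangle\to0$, the numbers $\langle u,\chi(1-\psi_\epsilon)\rangle$ stay bounded. They equal $\int_{\tau\ne0}\chi(1-\psi_\epsilon)\,du$, because $1-\psi_\epsilon$ vanishes at $0$ to order at least $N$. By Fatou's lemma, $u$ has finite mass in a punctured neighborhood of $0$.

Hence, near $0$, $u$ is the sum of a finite positive measure without an atom at $0$ and a distribution supported at $0$. By dominated convergence the measure contributes $o(1/w)$ to $G$ along the given axis. The second summand contributes a polynomial in $1/w$, which must then be $\gamma/w$. So this summand is $\gamma\delta_0$. ∎

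## 3. Inertia of the correction: the upper bound

Lemma 2.1 transfers polynomial factors from the function to the vectors. Combined with the inequality of Davis, it gives the following bound.

**Theorem 3.1.** *For every real continuous $f$ we have $n_-(D_f)\le d\,\kappa(f)$.*

*Proof.* Let $k=\kappa(f)<\infty$. Write $|p|^2f=s+t^{2k}F_0$, with $\deg p\le k$, $\deg s\le2k+1$ and $F_0\in\mathcal C_0$. For $x\in b^kH^2$, Lemma 2.1 gives
$$\langle D_f\,p(a)x,\,p(a)x\rangle=\langle D_{|p|^2f}\,x,x\rangle=\langle D_{F_0}a^kx,a^kx\rangle\ge0 .$$
Thus $D_f$ is nonnegative on the closure of $p(a)b^kH^2$. The codimension of this space is the number of zeros of the rational function $p(a)b^k$ in $\mathbb D$.

Up to a constant, $p(a)b^k$ is a product of $k$ factors of the form $b$ or $(a-\lambda)b$. Each has at most $d$ zeros in $\mathbb D$. For $\lambda\in\mathcal I$, this holds because the $2d$ roots of $a=\lambda$ are symmetric with respect to $\mathbb T$. So the codimension is at most $kd$. ∎

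For a rational function we can describe the kernel exactly.

**Theorem 3.2.** *Let $f=u/v$, where $u,v$ are coprime polynomials and $v$ has no zero in $\mathcal I$. Put $r=\max(\deg v,\deg u-1)$. Then $\ker D_f=v(a)b^rH^2$ and $\operatorname{rank}D_f=dr$.*

*Proof.* The space $v(a)b^rH^2$ has codimension $dr$. It lies in the kernel, since $D_f(v(a)x)=D_ux=0$ for $x\in b^rH^2$.

Conversely, let $D_fx=0$ with $x\ne0$. Write $x=w(a)x'$, where $w$ divides $v$, $x'\in b^jH^2$, and $j=\deg w$ is as large as possible. Then $D_{fw}x'=0$.

Suppose that $fw$ has a finite pole $\lambda$. Choose a polynomial $s$ such that $fws-(\lambda-t)^{-1}$ is a polynomial. For $n$ large and $y\in b^nH^2$, Lemma 2.1 gives
$$\langle D_\lambda x',y\rangle=\langle D_{fws}x',y\rangle=0.$$
The left side also vanishes for $y\in\pi_{\bar\lambda}H^2$, and these two spaces span $H^2$. So $D_\lambda x'=0$, and by Lemma 2.2,
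$$x'\in\pi_\lambda b^jH^2=(a-\lambda)b^{j+1}H^2.$$
This contradicts the choice of $w$. We may therefore take $w=v$, and $D_ux'=0$.

Let $l\ge\deg v$ be the largest integer with $x'\in b^lH^2$, and suppose $l<r$. Then $\deg u=r+1$. With $h=r-1-l$, Lemma 2.1 gives $\langle Ha^lx',Ha^hy\rangle=0$ for all $y\in b^hH^2$. Since $(ab)^hH^2+bH^2=H^2$, the vectors $Ha^hy$ fill the range of $H$. Hence $a^lx'\in bH^2$, which means $x'\in b^{l+1}H^2$. This is a contradiction, so $l\ge r$. ∎

## 4. Inertia of the correction: the lower bound

We now prove that $\kappa(f)\le n_-(D_f)$. First we multiply $f$ by a polynomial, so that the correction becomes semidefinite on $b^kH^2$. Then we continue the resulting function analytically, and finally we determine the sign of its boundary values.

### 4.1. Reduction to a semidefinite form

We use Pontryagin's theorem [13]: a unitary operator $U$ on a Pontryagin space of negative index $k$ has a nonpositive invariant subspace $\mathcal L$ of dimension $k$. The orthogonal complement of $\mathcal L$ is nonnegative. Let $s$ be the characteristic polynomial of $U^{-1}|_{\mathcal L}$ with its coefficients conjugated. The range of $s(U)$ is orthogonal to $\mathcal L$, so the inner product is nonnegative on it.

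**Lemma 4.1.** *If $n_-(D_f)=k<\infty$, there is a polynomial $p\ne0$ of degree at most $k$ such that $\langle D_{|p|^2f}\,x,x\rangle\ge0$ for all $x\in b^kH^2$.*

*Proof.* We may assume $k\ge1$. Let $J=|D_f|^{1/2}$, let $\Pi$ be the closure of its range, and let $Q$ be the projection onto the negative eigenspace of $D_f$. With $[u,v]=\langle(I-2Q)u,v\rangle$, the space $\Pi$ is a Pontryagin space of negative index $k$, and $[Jx,Jy]=\langle D_fx,y\rangle$. By Lemma 2.1,
$$[Jax,Jy]=[Jx,Jay],\qquad x,y\in bH^2.\tag{4.1}$$

Call a nonreal $\lambda$ *exceptional* if there are $x_n\in bH^2$ with $\|Jx_n\|=1$ and $J(a-\lambda)x_n\to0$. We may assume that $Jx_n$ has a weak limit $u_\lambda$. Taking the imaginary part of $[J(a-\lambda)x_n,Jx_n]$ shows that $[Jx_n,Jx_n]\to0$. Hence $\|Qu_\lambda\|^2=1/2$, and $u_\lambda\ne0$. By (4.1),
$$[J(a-\bar\lambda)y,\,u_\lambda]=0,\qquad y\in bH^2.\tag{4.2}$$

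So $y\mapsto[Jy,u_\lambda]$ is a nonzero functional vanishing on $\pi_{\bar\lambda}H^2$. The polynomials $\pi_{\bar\lambda}$ are pairwise coprime, and therefore the vectors $u_\lambda$ are linearly independent. Next, insert in (4.2) the sequence belonging to an exceptional point $\mu$. We get $(\mu-\bar\lambda)[u_\mu,u_\lambda]=0$. Thus the vectors $u_\lambda$ from one half-plane span a neutral subspace, whose dimension is at most $k$. There are at most $2k$ exceptional points.

Fix a nonreal $\lambda$ such that neither $\lambda$ nor $\bar\lambda$ is exceptional. The map
$$V:\ J(a-\lambda)x\mapsto J(a-\bar\lambda)x,\qquad x\in bH^2,$$
is then well defined and bounded, with a bounded inverse. By (4.1) it preserves $[\cdot,\cdot]$. Extend it by continuity. Its domain $\mathcal M$ and its range are closed and have finite codimension.

The map $V$ has a unitary extension $U$ to $\Pi\oplus\ell^2$. Indeed, $\mathcal M_0=\mathcal M\cap\ker Q$ and $V\mathcal M_0$ are closed and uniformly positive. Their orthogonal complements $\mathcal N,\mathcal N'$ in $\Pi$ are therefore finite dimensional and nondegenerate, of negative index $k$. Enlarge one of them by a subspace of $\ell^2$ so that their dimensions agree. By Witt's theorem, the injective isometry $V:\mathcal M\cap\mathcal N\to\mathcal N'$ extends to an isometry of $\mathcal N$ onto $\mathcal N'$. The remaining parts of $\ell^2$ are isometric as well.

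Let $s$ be the polynomial associated with $U$ above, and put
$$p(t)=(t-\lambda)^k\,s\Big(\frac{t-\bar\lambda}{t-\lambda}\Big).$$
For $x\in b^kH^2$ and $j\le k$ we have $U^jJ(a-\lambda)^kx=J(a-\lambda)^{k-j}(a-\bar\lambda)^jx$. So $Jp(a)x$ lies in the range of $s(U)$, and $\langle D_f\,p(a)x,p(a)x\rangle\ge0$. Lemma 2.1 completes the proof. ∎

### 4.2. Analytic continuation

In this subsection and the next, $F$ is a real continuous function on $[-1,1]$ such that
$$\langle D_Fx,x\rangle\ge0\qquad\text{for all }x\in X:=b^kH^2.\tag{4.3}$$
We associate two measures with $x,y\in X$. The first is the measure $\mu_{x,y}$ on $[-1,1]$ defined by $\langle D_gx,y\rangle=\int g\,d\mu_{x,y}$ for all continuous $g$.

For the second, let $J$ now be the square root of the compression of $D_F$ to $X$. By Lemma 2.1, the map $J(a+i)x\mapsto J(a-i)x$, for $x\in bX$, is an isometry. Extend it to a unitary operator $U$ on a larger Hilbert space, and write $U=\int\frac{t-i}{t+i}\,d\mathcal E(t)$ with a spectral measure $\mathcal E$ on $\mathbb R\cup\{\infty\}$. Let $\sigma_{x,y}$ be the restriction of $\langle\mathcal E(\cdot)Jx,Jy\rangle$ to $\mathbb R$. Then
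$$\sigma_{x,x}\ge0,\qquad\sigma_{x,x}(\mathbb R)\le\langle D_Fx,x\rangle .\tag{4.4}$$
For $x\in bX$ we have $(I-U)Jax=i(I+U)Jx$. This implies $\mathcal E(\{\infty\})Jx=0$ and $d\sigma_{ax,y}=t\,d\sigma_{x,y}$. In particular $\sigma_{x,y}(\mathbb R)=\langle D_Fx,y\rangle$. By Lemma 2.1 we also have $d\mu_{ax,y}=t\,d\mu_{x,y}$.

For nonreal $\lambda$ define
$$\Phi_\lambda(x,y)=\int\frac{d\mu_{x,y}(t)}{\lambda-t}=\langle D_\lambda x,y\rangle,\qquad \Psi_\lambda(x,y)=\int\frac{F(t)\,d\mu_{x,y}(t)-d\sigma_{x,y}(t)}{\lambda-t}.$$
Both forms have the symmetry $\Psi_\lambda(x,y)=\overline{\Psi_{\bar\lambda}(y,x)}$. By the identities above, both vanish when $x\in(a-\lambda)bX$. If $|\xi|>1$, then $q/(z-\xi)\in bX$, and so
$$\Phi_\lambda(x_\xi,y)=\Psi_\lambda(x_\xi,y)=0\qquad\text{if }|\xi|>1\text{ and }a(\xi)=\lambda.\tag{4.5}$$
For suitable roots inside the circle, the quotient $\Psi/\Phi$ will continue $F$.

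Call $t\in(-1,1)$ *regular* if $a(z)=t$ has $2d$ distinct roots on the Riemann sphere. All but finitely many $t$ are regular. Suppose $\xi_0\in\mathbb T$ and $a(\xi_0)$ is regular. Let $\xi(\lambda)$ be the local inverse of $a$ at $\xi_0$, defined on a small disk $\Delta$ centered at $a(\xi_0)$. It maps $\Delta\cap\mathbb R$ into $\mathbb T$. It maps one half of $\Delta$, which we call the *inner half*, into $\mathbb D$, and the other half outside $\overline{\mathbb D}$.

**Lemma 4.2.** *Let $y\in\mathcal V$. The function $\Phi_\lambda(x_{\xi(\lambda)},y)$ extends from the inner half to a function $\phi$ holomorphic across $\Delta\cap\mathbb R$. Moreover, $\Psi_\lambda(x_{\xi(\lambda)},y)\to F(t)\phi(t)$ as $\lambda\to t\in\Delta\cap\mathbb R$ from the inner half.*

*Proof.* The roots of $a=\lambda$ are simple for $\lambda\in\Delta$, so $\pi_\lambda$ and $\omega_\lambda$ extend holomorphically in $\lambda$ from the inner half to $\Delta$. For real $t$, the function $\omega_t$ has no zero in $\mathbb D$. Since $y$ is holomorphic on $\overline{\mathbb D}$, the pairing with $y$ can be written as an integral over a circle of radius less than $1$. The first claim now follows from (2.5).

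For the second claim we use Stieltjes inversion. Consider a function
$$\Theta(\lambda)=\sum_j\gamma_j(\lambda)\int\frac{d\rho_j(t)}{\lambda-t},$$
with $\gamma_j$ holomorphic in $\Delta$ and $\rho_j$ finite measures. Call the measure $\rho=\sum\gamma_j\rho_j$ on $\Delta\cap\mathbb R$ its *jump*. Locally, $\Theta$ differs from the Cauchy transform of $\rho$ by a holomorphic function. Hence $(\Theta(t-i\epsilon)-\Theta(t+i\epsilon))/(2\pi i)$ tends weakly to $\rho$. The convergence is locally uniform if $\rho$ has a continuous density.

Write $x_{\xi(\lambda)}=\sum\gamma_j(\lambda)e_j$. For nonreal $\lambda\in\Delta$, one of the points $\xi(\lambda),\xi(\bar\lambda)$ lies outside $\overline{\mathbb D}$. By (4.5) and symmetry, both $\Phi_\lambda$ and $\Psi_\lambda$ vanish at the pair $(x_{\xi(\lambda)},x_{\xi(\bar\lambda)})$. Their jumps vanish too:
$$\sum_{j,l}\gamma_j\bar\gamma_l\,\mu_{e_j,e_l}=0,\qquad\sum_{j,l}\gamma_j\bar\gamma_l\,(F\mu_{e_j,e_l}-\sigma_{e_j,e_l})=0 .$$
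Thus $\sum\gamma_j\bar\gamma_l\,\sigma_{e_j,e_l}=0$ on $\Delta\cap\mathbb R$. The matrix measure $(\sigma_{e_j,e_l})$ is positive semidefinite, so $\sum_j\gamma_j\sigma_{e_j,y}=0$ there for every $y\in\mathcal V$.

It follows that the jump of $\Psi_\lambda(x_{\xi(\lambda)},y)$ is $F$ times the jump of $\Phi_\lambda(x_{\xi(\lambda)},y)$. Both functions vanish on the outer half. So the jump of the second has density $\pm\phi/(2\pi i)$, and the jump of the first has the continuous density $\pm F\phi/(2\pi i)$. This proves the claim. ∎

Each component of $\{\xi\in\mathbb D: a(\xi)\in\mathbb C\setminus\mathbb R\}$ is a full component of the preimage of a half-plane, because $a$ is real on $\mathbb T$. Hence $a$ maps it onto that half-plane. Call it a *boundary component* if it contains the image of an inner half-disk as above. The function $a(e^{i\theta})$ crosses every regular value both upwards and downwards, so there are boundary components over both half-planes.

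**Lemma 4.3.** *The function $F$ extends holomorphically from $(-1,1)$ to $\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. For some $M$,*
$$|F(\lambda)|\le C\,(|\lambda|+|\operatorname{Im}\lambda|^{-1})^M.\tag{4.6}$$
*If $\xi$ lies in a boundary component and $\lambda=a(\xi)$, then*
$$\Psi_\lambda(x_\xi,y)=F(\lambda)\,\Phi_\lambda(x_\xi,y),\qquad y\in\mathcal V.\tag{4.7}$$

*Proof.* On a boundary component, put $\phi_y(\xi)=\Phi_{a(\xi)}(x_\xi,y)$ and $\psi_y(\xi)=\Psi_{a(\xi)}(x_\xi,y)$ for $y\in\mathcal V$. By Lemma 4.2, the holomorphic function $\psi_y\phi_{y'}-\psi_{y'}\phi_y$ tends to zero on an arc of $\mathbb T$. So it vanishes identically. By (2.6), the functions $\phi_y$ have no common zero. Hence there is a holomorphic function $g$ on the union of the boundary components such that $\psi_y=g\phi_y$ for all $y\in\mathcal V$.

Let $\xi,\eta$ lie in boundary components, with $a(\xi)=\lambda$ and $a(\eta)=\bar\lambda$. By symmetry,
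$$g(\xi)\,\Phi_\lambda(x_\xi,x_\eta)=\Psi_\lambda(x_\xi,x_\eta)=\overline{\Psi_{\bar\lambda}(x_\eta,x_\xi)}=\overline{g(\eta)}\,\Phi_\lambda(x_\xi,x_\eta).$$
By (2.6) we conclude that $g(\xi)=\overline{g(\eta)}$. Keeping $\eta$ fixed, we see that $g(\xi)$ depends only on $a(\xi)$. Thus $g=\tilde F\circ a$, where $\tilde F$ is holomorphic off the real axis and $\tilde F(\bar\lambda)=\overline{\tilde F(\lambda)}$. Since $|\Psi_\lambda(x_\xi,x_\eta)|\le C(1+|\lambda|)^2/|\operatorname{Im}\lambda|$, Lemma 2.3 gives (4.6) for $\tilde F$.

It remains to show that $\tilde F$ continues $F$. Apply Lemma 4.2 with a $y$ such that $\phi\not\equiv0$. By reflection, $\tilde F$ extends across $\Delta\cap\mathbb R$ with values $F$, except possibly at the isolated zeros of $\phi$.

An isolated real singularity with the growth (4.6) is at most a pole. To see this, place it at $0$ and apply the maximum principle to $(\lambda^2-r^2)^M(\lambda^2-4r^2)^M\tilde F(\lambda)$ on $r\le|\lambda|\le2r$. This gives $\tilde F=O(r^{-M})$ for $|\lambda|=3r/2$. Since $F$ is bounded on $[-1,1]$, the singularity is removable. This removes first the zeros of $\phi$, and then the finitely many points of $(-1,1)$ which are not regular. ∎

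### 4.3. The sign of the boundary values

The positivity of $\sigma$ now determines the behavior of $F$ on the two cuts and at infinity.

**Theorem 4.4.** *If (4.3) holds, then $F\in\mathcal C_k$.*

*Proof.* Fix a boundary component $\mathcal U$ over the upper half-plane.

*The cuts.* Let $\lambda=\ell+i\epsilon$, with $\epsilon>0$ small and $\ell$ in a compact subset $S$ of $\mathbb R\setminus[-1,1]$. Choose $\xi\in\mathcal U$ with $a(\xi)=\lambda$, and put $x=x_\xi$. These vectors stay in a bounded subset of $\mathcal V$. By (4.7),
$$F(\lambda)=\frac{A+B}{\Phi},\qquad \Phi=\Phi_\lambda(x,x),\quad A=\int\frac{F\,d\mu_{x,x}}{\lambda-t},\quad B=\int\frac{d\sigma_{x,x}}{t-\lambda}.$$
The measure $\mu_{x,x}$ is real and supported in $[-1,1]$. So $\Phi$ and $A$ are bounded, and their imaginary parts are $O(\epsilon)$. Also $\operatorname{Im}B\ge0$.

As $\epsilon\to0$, every limit point of $\Phi$ has the form $\langle D_\ell x_\zeta,x_\zeta\rangle$, with $\zeta\in\mathbb D$ and $a(\zeta)=\ell\in S$. This number is nonzero by (2.6) and has the sign of $\ell$ by (2.2). By compactness, $\operatorname{sgn}(\ell)\operatorname{Re}\Phi\ge c$ for small $\epsilon$. Therefore
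$$\operatorname{sgn}(\ell)\operatorname{Im}F(\ell+i\epsilon)\ge-C\epsilon\,(1+|B|).$$
With $\sigma_0=\sum_j\sigma_{e_j,e_j}$, we have
$$\epsilon|B|\le C\int\frac{\epsilon\,d\sigma_0(t)}{|\ell+i\epsilon-t|}.$$
The right side is bounded, and it tends to zero unless $\ell$ is an atom of $\sigma_0$. So it tends to zero in $L^1(S)$. In the sense of distributions we obtain
$$\operatorname{sgn}(\ell)\operatorname{Im}F(\ell+i0)\ge0\qquad\text{for }|\ell|>1.\tag{4.8}$$

*The point at infinity.* Let $\lambda\to\infty$ along the positive imaginary axis, and choose a root $\xi\in\mathcal U$ of $a=\lambda$ continuously. It tends to a zero $\xi_\infty$ of $b$. By (2.4), the vector $x=-x_\xi/\lambda$ tends to $e=q/(z-\xi_\infty)\in\mathcal V$. Dominated convergence and (4.4) give
$$\lambda\,\Psi_\lambda(x,x)\to\langle D_Fe,e\rangle-\sigma_{e,e}(\mathbb R)\ge0 .$$
Expanding $\Phi_\lambda$ in powers of $1/\lambda$ and using Lemma 2.1, we find
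$$\lambda^{2k+3}\,\Phi_\lambda(x,x)\to\|Ha^ke\|^2.$$
This limit is positive, because $a^ke=(ab)^k\,b/(z-\xi_\infty)$ is not in $bH^2$. By (4.7),
$$F(\lambda)/\lambda^{2k+2}\to\gamma\ge0 .\tag{4.9}$$
By symmetry the same holds along the negative imaginary axis.

*Conclusion.* Let $s$ be the Taylor polynomial of $F$ at $0$ of degree $2k+1$, and put
$$G(w)=w^{2k+1}\big(F(1/w)-s(1/w)\big).$$
By Lemma 4.3 and Section 2.2, $G$ is the Cauchy transform of a distribution $u$ supported in $[-1,1]$. By (4.8), $u\ge0$ for $0<|\tau|<1$. By (4.9), $wG(w)\to\gamma$ as $w\to0$ along the imaginary axis. Since $F$ is continuous on $[-1,1]$, $G(w)$ stays bounded as $w\to\pm1$ along the real axis from outside $[-1,1]$.

Lemma 2.5 thus applies at $0$ and, after an affine change of variable, at $\pm1$. So $u$ is a positive measure $\nu$, and $F(t)=s(t)+t^{2k+1}G(1/t)$ is the representation (2.7). ∎

We can now state the main result.

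**Theorem 4.5.** *Let $a$ be a nonconstant rational function, real and finite on $\mathbb T$, with $d$ poles in $\mathbb D$. Let $f$ be real and continuous on $a(\mathbb T)$, and let $D_f=T(f(a))-f(T(a))$. Then*
$$n_\pm(K_f)\le n_\pm(D_f)\le d\,n_\pm(K_f),$$
*where infinite values are allowed, and $n_-(K_f)=\kappa(f)$, $n_+(K_f)=\kappa(-f)$. Moreover:*

1. *$f(T(a))\le T(f(a))$ if and only if $f$ is operator convex on $a(\mathbb T)$.*
2. *$D_f$ has finite rank if and only if $f$ is rational. In this case $n_\pm(D_f)=d\,n_\pm(K_f)$.*

*Proof.* Lemma 4.1 and Theorems 4.4 and 3.1 give $\kappa(f)\le n_-(D_f)\le d\,\kappa(f)$. For the symbol $a^\circ$ we have $d=1$ and $D_f=K_f$, so $\kappa(f)=n_-(K_f)$. Replacing $f$ by $-f$ gives the claims for $n_+$. Part 1 is the case $\kappa(f)=0$.

If $D_f$ has finite rank, so does $K_f$. By Kronecker's theorem, $f(a^\circ(z))$ is then rational in $z$. It is invariant under $z\mapsto1/z$, so $f$ is rational. Conversely, if $f$ is rational, Theorem 3.2 gives $\operatorname{rank}D_f=d\operatorname{rank}K_f<\infty$. Hence both upper bounds are equalities. ∎

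### 4.4. Computational aspects

The correction admits a one-factor representation $E_f=\pm ZZ^*$ exactly when $f$ is operator concave or operator convex. This covers the square root and the logarithm of a positive definite matrix.

It does not cover the exponential. Indeed, if the function (2.7) is entire, then $\nu$ is supported at $0$ and the function is a polynomial. So for every real entire $f$ which is not a polynomial, and every symbol as in Theorem 4.5, $E_f$ has infinitely many eigenvalues of each sign.

For $f(t)=t^j$, the nonzero block of $K_f$ is anti-triangular of order $j-1$, with a positive anti-diagonal. Hence $T(a)^j-T(a^j)$ has rank exactly $d(j-1)$. It has $d\lfloor j/2\rfloor$ negative and $d\lfloor(j-1)/2\rfloor$ positive eigenvalues, whatever the coefficients of $a$.

## 5. Extensions and sharpness

### 5.1. Finite matrices

Let $T_m(a)$ be the leading $m\times m$ submatrix of $T(a)$, and put $D_{f,m}=T_m(f(a))-f(T_m(a))$. There are now two corners, and the counts double.

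**Theorem 5.1.** *Under the assumptions of Theorem 4.5,*
$$n_\pm(D_{f,m})\le2d\,n_\pm(K_f)\ \text{ for all }m,\qquad \liminf_{m\to\infty}n_\pm(D_{f,m})\ge2\,n_\pm(D_f)\ge 2\,n_\pm(K_f).$$
*In particular, $D_{f,m}\ge0$ for infinitely many $m$ if and only if $f$ is operator convex. If $f$ is rational, then $n_\pm(D_{f,m})=2d\,n_\pm(K_f)$ for all large $m$.*

*Proof.* It is enough to treat $n_-$. Identify $\mathbb C^m$ with the space $\mathcal P_m$ of polynomials of degree less than $m$. For the upper bound, we may assume $k=\kappa(f)<\infty$ and $m>2kd$. If $x\in(bb^*)^k\mathcal P_{m-2kd}$, then $a^jx\in\mathcal P_m$ for $j\le k$. So Lemma 2.1 and the computation in Theorem 3.1 hold for $D_{f,m}$ and these vectors. Thus $D_{f,m}$ is nonnegative on a subspace of dimension $m-2kd$.

For the lower bound, choose polynomials $y_1,\dots,y_n$ such that $\Gamma=(\langle D_fy_j,y_l\rangle)$ is negative definite. The antiunitary map $R_my=z^{m-1}\bar y$ on $\mathcal P_m$ commutes with every Hermitian Toeplitz matrix, hence with $D_{f,m}$. Polynomial approximation of $f$ shows that $D_{f,m}y_j\to D_fy_j$ in norm, while $R_my_l\to0$ weakly. So the matrix of the form of $D_{f,m}$ on the $2n$ vectors $y_j,R_my_j$ tends to $\operatorname{diag}(\Gamma,\bar\Gamma)$, which is negative definite. ∎

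### 5.2. Sharpness of the lower bound

Rational functions attain the upper bound in Theorem 4.5, and one might expect equality for all $f$. This is not so.

**Theorem 5.2.** *For all $d\ge2$ and $k\ge1$, there are a Hermitian banded matrix $T(a)$ of half-bandwidth $d$ and a real function $f$, analytic near $a(\mathbb T)$, such that $n_-(D_f)=n_-(K_f)=k$.*

*Proof.* Here we do not normalize $\mathcal I$. Let $\Omega=\mathbb C\setminus\{\ell\in\mathbb R:|\ell|\ge1\}$. The Chebyshev polynomial $C_d$ has no critical value in $\Omega$, so it has inverse branches $w_1,\dots,w_d$ on $\Omega$ with disjoint images. Choose a segment $[\gamma-2\epsilon,\gamma+2\epsilon]\subset w_1((-1,1))$ and put
$$a(z)=C_d\big(\gamma+\epsilon(z+z^{-1})\big).$$
Then $\mathcal I=[\alpha,\beta]\subset(-1,1)$. For $\lambda\in\Omega\setminus\mathcal I$, the zeros of $\pi_\lambda$ are the distinct solutions $z_j(\lambda)\in\mathbb D$ of $\gamma+\epsilon(z+z^{-1})=w_j(\lambda)$. For $j\ge2$, the function $z_j$ is holomorphic on all of $\Omega$, and $\sup|z_j|<1$.

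Let $\varpi$ be the harmonic measure of $\Omega$ at $0$, and put $f_0(t)=\int\ell t^2/(\ell-t)\,d\varpi(\ell)$. The integrand differs from $\ell^3/(\ell-t)$ by an affine function of $t$. Since $\ell/(\ell-a)\ge1/2$ on $\mathbb T$, formula (2.2) gives
$$\langle D_{f_0}x,x\rangle\ge\frac12\int\ell^2\,\|Y_\ell x\|^2\,d\varpi(\ell).$$
The function $Y_\ell x$ is a combination of $z^{-1},\dots,z^{-d}$. By (2.3) and (2.1), at every zero $\xi$ of $\pi_\ell$ we have
$$|x(\xi)|=|(Y_\ell x)(\xi)|\le C|\ell|\,\|Y_\ell x\|.$$
For $j\ge2$, this bounds the boundary values of the bounded subharmonic function $|x\circ z_j|^2$ on $\Omega$. By Harnack's inequality,
$$|x(z_j(\lambda))|^2\le C_\lambda\langle D_{f_0}x,x\rangle,\qquad\lambda\in\Omega,\quad j\ge2 .$$

Choose distinct $\lambda_1,\dots,\lambda_k\in(\beta,1)$ and put $f=f_0-\delta\sum_l(\lambda_l-t)^{-1}$ with $\delta>0$. By Lemma 2.2, $\langle D_{\lambda_l}x,x\rangle\le C\sum_j|x(z_j(\lambda_l))|^2$. For small $\delta$, the form of $D_f$ is therefore nonnegative under the $k$ conditions $x(z_1(\lambda_l))=0$. So $n_-(D_f)\le k$.

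On the other hand, suppose that $F=|p|^2f$ has a representation (2.7) after $\mathcal I$ is rescaled. Then $(\lambda_l-\lambda)F(\lambda)$ has a nonnegative limit as $\lambda\to\lambda_l$ vertically. This limit is $-\delta|p(\lambda_l)|^2$, so $p$ vanishes at all $k$ points. Hence $\kappa(f)\ge k$, and Theorem 4.5 completes the proof. ∎

### 5.3. Symbols which are not rational

Let $\mathcal W_1^{\mathbb R}$ be the Banach space of real symbols with norm $\sum(1+|i|)|a_i|<\infty$. These are the symbols of Hermitian CQT matrices. The lower bound persists for generic symbols in this space.

**Theorem 5.3.** *There is a dense $G_\delta$ set of nonconstant symbols $a\in\mathcal W_1^{\mathbb R}$ such that $n_\pm(D_f)\ge n_\pm(K_f)$ for every real Hölder continuous $f$ on $a(\mathbb T)$.*

*Proof.* Rescale each nonconstant symbol so that its range is $[-1,1]$. By polynomial approximation, $D_f$ depends continuously in norm on the pair $(a,f)$, with $f\in C[-1,1]$. So the condition $n_-(D_f)\ge k$ is open.

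Let $\mathcal K_{n,k}$ be the set of $f$ whose Hölder norm of exponent $1/n$ is at most $n$, and for which $K_f$ has at least $k$ eigenvalues not exceeding $-1/n$. This set is compact in $C[-1,1]$. Hence the nonconstant symbols with $n_-(D_f)\ge k$ for all $f\in\mathcal K_{n,k}$ form an open set. By Theorem 4.5 it contains all nonconstant real Laurent polynomials, so it is dense. Intersect these sets over $n$ and $k$, and apply the result to $f$ and $-f$. ∎

The bound does not hold for all symbols, even among analytic ones. Our example uses a conformal map onto an ellipse. Such maps were used by Cowen and Long [9] to construct subnormal Toeplitz operators.

**Theorem 5.4.** *There is a nonconstant real symbol $g$, analytic in an annulus containing $\mathbb T$, such that $\exp(T(g))\le T(e^g)$.*

*Proof.* Let $\psi$ map $\mathbb D$ conformally onto $\{u+iv:2u^2+v^2<1\}$. It extends analytically across $\mathbb T$, so $a=\operatorname{Re}\psi|_{\mathbb T}$ is an analytic symbol. On $\mathbb T$ we have $2a^2-(\psi-a)^2=1$, that is,
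$$a^2=-2\psi a+\psi^2+1 .$$
Put $P_-=I-P$. For $x\in H^2$ this gives $P_-(a^2x)=-2P_-(\psi Hx)$. We also have $P_-(a^2x)=HT(a)x+P_-(aHx)$. Hence
$$HT(a)=WH,\qquad Wy=-P_-((2\psi+a)y),\qquad\|W\|\le3 .$$

Formula (2.2) does not require $a$ to be rational. Expanding it in powers of $1/\lambda$, we get $D_{t^n}=H^*B_nH$, where
$$B_n=\sum_{h+j+l=n-2}(W^*)^hP_-a^jW^l$$
acts on the range of $P_-$. These operators are Hermitian, $B_2=I$, and $\|B_n\|\le\binom n23^{n-2}$. For $f(t)=e^{\epsilon t}$ it follows that
$$D_f\ge\frac{\epsilon^2}2\,(2-e^{3\epsilon})\,H^*H .$$
This is nonnegative for $\epsilon=1/5$, so we may take $g=a/5$. ∎

Observe that, by Section 4.4, no nonconstant rational symbol has this property.

## 6. Conclusions

For a nonconstant real rational symbol, the numbers of positive and negative eigenvalues of $f(T(a))-T(f(a))$ are determined, up to the factor $d$, by the restriction of $f$ to the spectrum. One such matrix suffices to decide whether $f$ is operator convex and whether it is rational. Large finite sections behave in the same way, with the counts doubled.

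Two questions remain open. The first is to describe all the real symbols for which a semidefinite correction forces $f$ to be operator convex or concave. Theorem 5.4 suggests that the answer involves algebraic relations between $a$ and bounded analytic functions. The second is to find the exact inertia for a rational symbol when $f$ has finite index but is not rational. Theorem 5.2 shows that it need not be $d$ times the inertia of $K_f$.
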